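\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma A}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Tensor SVD Beyond Half of the Energy:\\ An Order-Independent Guarantee and Matching Unique Games Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for relational data sometimes try to avoid the hardness of tensor problems by assuming that the data is close to a low-rank tensor singular value decomposition. We ask how close it must be. Suppose that the best rank-$r$ tensor SVD of a real $N$-way tensor captures at least a fraction $1/2+\eta$ of its squared Frobenius norm. For every fixed $N\ge3$ and $\eta>0$, we give a randomized classical polynomial-time algorithm that finds a tensor SVD of rank at most $r$ capturing a fraction $c\eta$. The constant $c>0$ is small but absolute: it does not depend on the dimensions, the rank or the order, and the noise is arbitrary. Under the Unique Games Conjecture, both the threshold $1/2$ and the linear dependence on $\eta$ are optimal among guarantees that are independent of the order, even for binary tensors. This holds for classical algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and for quantum algorithms unless $\mathsf{NP}\subseteq\mathsf{BQP}$.
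\end{abstract}

\section{Introduction}

A knowledge graph is a collection of facts \emph{(subject, predicate, object)}, and its indicator function is a binary $3$-way tensor $\chi$. Facts that also record a time, a place or further participants give tensors of higher order $N$. A common way to predict missing facts is to fit a low-rank model to $\chi$, but fitting such models is NP-hard in general \cite{HL}.

In their quantum algorithm for knowledge graphs, Ma and Tresp \cite{MT} respond to this hardness with an assumption. They suppose that $\|\chi-\chi_r\|_F\le\epsilon\|\chi\|_F$, where $\chi_r$ is a \emph{tensor SVD}: a sum of $r$ rank-one terms whose factors are orthonormal in every mode. Their reconstruction theorems are stated for every order and take the best tensor SVD as given. Their quantum routine diagonalizes one flattening, which in the presence of noise need not produce a tensor SVD. It is therefore unclear how far the assumption removes the hardness that motivated it. We study three questions.

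(1) For which $\epsilon$ can a nontrivial tensor SVD be found in polynomial time, with a guarantee that does not deteriorate with the dimensions, the rank or the order? (2) How much of the tensor can then be captured? (3) Can a quantum computer tolerate a larger $\epsilon$?

Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BQP}$. The answer to (1) is exactly $\epsilon<1/\sqrt2$, which means that the signal has more energy than the noise. The answer to (2) is, up to an absolute constant factor, the energy of the signal minus the energy of the noise. The answer to (3) is no. The threshold concerns uniformity in the order. At any one fixed order, including $N=3$, we capture a constant fraction of the energy for every fixed $\epsilon<1$.

The first part of the paper gives the algorithm, which needs no complexity assumption. It solves a semidefinite relaxation whose solution behaves like a random tensor SVD. When more than half of the energy is captured, some terms of this random decomposition stay in one neighborhood with probability greater than $1/2$. Any two such events intersect. This forces the corresponding terms to be nearly orthogonal, with an error that stays bounded after summing over all modes. The second part proves hardness by a reduction from vertex cover.

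\subsection{Related Work}

The tensor SVD is Kolda's completely orthogonal decomposition \cite{Ko}. Chen and Saad \cite{CS} proved that a best approximation of this form exists. Computing it exactly is NP-hard \cite{HL,MK}; see \cite{AY} for a recent discussion of this obstacle. Yang \cite{Ya} gave polynomial-time approximations with ratios that depend on the dimensions and the rank. The relative-error algorithms of \cite{SWZ} do not enforce orthogonality, and they either enlarge the rank or take time exponential in it. For rank one, additive approximations at high order follow from work on learning the closest product state \cite{Ba,BHN}. Our difficulty is the interaction between many terms.

An exact tensor SVD can be found by rank-one deflation \cite{ZG}. Robust versions \cite{AGHKT,MHG,MSS} require the noise to be small, compared with the singular values, in the spectral norm of the tensor or of a flattening. A bound on the relative Frobenius error gives no such control. We know of no published guarantee that is independent of rank and order up to an optimal noise level.

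Several of our tools are borrowed. Gaussian contraction of a tensor with bounded flattenings is due to Ma, Shi and Steurer \cite{MSS}. Enumerating low-dimensional approximations of a tensor goes back at least to \cite{FKKV}. The relaxation is a vector-valued version of the theta body \cite{Lo}, and the role of $1/2$ is modeled on the vertex cover relaxation of Nemhauser and Trotter \cite{NT}. The rounding samples and then discards, as in contention resolution \cite{CVZ}, and uses the sequential projection estimates of Sen \cite{Se} and Gao \cite{Ga}. The hardness result rests on \cite{AKS}, which extends \cite{KR} to bounded degree. A proof of the Unique Games Conjecture \cite{Kh} has been announced in \cite{OA}; we keep the conjecture as an explicit hypothesis.

\section{Tensor Singular Value Decomposition}

We fix notation, record three elementary facts, and state the results.

\medskip\noindent\textbf{Notations for Tensors}\quad Let $\A\in\R^{d_1\times\cdots\times d_N}$ with $N\ge3$, and let $D=\prod_kd_k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. An \emph{atom} is a tuple $c=(c^1,\dots,c^N)$ with $c^k\in\R^{d_k}$ and $|c^k|\le1$. It is a \emph{unit atom} if all $|c^k|=1$. In inner products and sums of tensors, $c$ stands for $c^1\otimes\cdots\otimes c^N$. Convexity of a set of atoms refers to the tuples. We use the pseudometric
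\[
\dist(c,t)^2=\sum_k\min_\pm|c^k\pm t^k|^2 .
\]
Since $|\ip{c^k}{t^k}|\le1-\frac12\min_\pm|c^k\pm t^k|^2$, we have
\begin{equation}\label{eq:decay}
|\ip ct|\le \exp(-\dist(c,t)^2/2).
\end{equation}

\noindent\textbf{Tensor SVD}\quad Unit atoms $t_1,\dots,t_m$ are \emph{completely orthogonal} if $\ip{t_i^k}{t_j^k}=0$ for all $k$ and all $i\ne j$.

\begin{definition}
A tensor SVD of rank at most $r$ is a linear combination $\B$ of at most $r$ completely orthogonal unit atoms. It captures the fraction $1-\|\A-\B\|_F^2/\|\A\|_F^2$ of a nonzero tensor $\A$. For $1\le r\le\min_kd_k$, the largest such fraction is denoted $F_r(\A)$.
\end{definition}

For given atoms the best coefficients are $\ip\A{t_i}$, and they capture $\sum_i\ip\A{t_i}^2/\|\A\|_F^2$. The assumption of \cite{MT} reads $F_r(\chi)\ge1-\epsilon^2$.

\medskip\noindent\textbf{Frames}\quad A \emph{frame} is a finite family of atoms $c_a$ with weights $x_a\ge0$ such that $\sum_ax_ac_a^k(c_a^k)^\top\preceq I$ for every $k$. We write $x(C)=\sum_{a\in C}x_a$. Completely orthogonal atoms form a frame with unit weights.

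\begin{lemma}\label{lem:frame}
Let $(x_a,c_a)$ be a frame.
\begin{enumerate}
\item[(a)] The frame inequality also holds for the vectors $\bigotimes_{k\in J}c_a^k$, for every nonempty set $J$ of modes.
\item[(b)] For every atom $t$ and $\gamma>0$, the sum of $x_a|\ip{c_a}t|$ over all $a$ with $|\ip{c_a}t|\le\gamma$ is at most $\gamma^{1/3}$. If $(x'_b,c'_b)$ is another frame, $\sum x_a\sigma_a^2\le1$ and $\sum x'_b\tau_b^2\le1$, then
\[
\sum_{a,b:\ |\ip{c_a}{c'_b}|\le\gamma}x_ax'_b\,|\sigma_a\tau_b\ip{c_a}{c'_b}|\le\gamma^{1/3}.
\]
\item[(c)] If there are $m\le\min_kd_k$ atoms and all weights are $1$, one can compute $m$ completely orthogonal unit atoms $t_a$ with $\sum\ip\A{t_a}^2\ge\sum\ip\A{c_a}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $uu^\top\otimes ww^\top\preceq uu^\top\otimes I$ when $|w|\le1$. For (b), the inequality of means gives $|\ip{c_a}t|^{2/3}\le\frac13\sum_{k\le3}\ip{c_a^k}{t^k}^2$, so $\sum_ax_a|\ip{c_a}t|^{2/3}\le1$. This proves the first claim, and the second follows from $|\sigma\tau|\le(\sigma^2+\tau^2)/2$.

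For (c), fix $\sigma_a=\ip\A{c_a}$. The function $\sum\sigma_a\ip\A{t_a}$ is linear in each of the $N$ factor matrices. A linear function on $d_k\times m$ contractions is maximized at a matrix with orthonormal columns, which a polar decomposition provides. Start from $t_a=c_a$ and replace the factor matrices in turn. At the end $\sum\sigma_a\ip\A{t_a}\ge\sum\sigma_a^2$, and Cauchy--Schwarz finishes the proof.
\end{proof}

The input tensor is given explicitly. We use the customary idealization in which real arithmetic and Gaussian sampling have unit cost, and matrix SVDs and bounded semidefinite programs are solved exactly in polynomial time.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ with the following property. Given a nonzero real tensor $\A$ of order $N\ge3$, a rank $r\le\min_kd_k$ and $0<\eta\le1/2$, a randomized classical algorithm computes a tensor SVD $\B$ of rank at most $r$ in time $\exp(\poly(N/\eta))\,D^{O(\eta^{-4})}$. With probability at least $2/3$:
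\begin{enumerate}
\item[(i)] if $F_r(\A)\ge1/2+\eta$, then $\B$ captures a fraction at least $c\eta$;
\item[(ii)] if $F_r(\A)\ge\eta$, then $\B$ captures a fraction at least $F_r(\A)^2/(32N)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. Fix $F\in(0,1)$ and $\eta>0$, and let $N$ be a sufficiently large constant. Suppose that a randomized polynomial-time algorithm, given $r$ and a binary $N$-way tensor $\chi$ with $F_r(\chi)\ge F$, finds with probability at least $2/3$ a tensor SVD capturing at least
\[
\max\{0,\,2F-1\}+\eta .
\]
Then $\mathsf{NP}\subseteq\mathsf{BPP}$. If a quantum polynomial-time algorithm does so, then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{theorem}

The proofs are in Sections~\ref{sec:alg} and~\ref{sec:hard}. Substituting $F=1-\epsilon^2$ gives the threshold.

\begin{corollary}
Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BQP}$. For $0<\epsilon<1$, the following holds if and only if $\epsilon<1/\sqrt2$. There is an $\epsilon'<1$ such that, for every fixed $N\ge3$, some classical or quantum polynomial-time algorithm finds a tensor SVD of rank at most $r$ and relative Frobenius error at most $\epsilon'$, whenever one with error at most $\epsilon$ exists.
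\end{corollary}

\section{Approximation Algorithm for Tensor SVD}\label{sec:alg}

In this section $\|\A\|_F=1$, $F=F_r(\A)$ and $\zeta=\eta/8$.

\subsection{Semidefinite Relaxation}

The first step replaces the continuum of atoms by polynomially many convex \emph{cells}. A cell determines the correlation of its atoms with a truncation of $\A$ almost exactly. It leaves the atoms free to move in other directions, which they may need in order to be orthogonal to one another.

\begin{lemma}\label{lem:cells}
Put $R_0^2=2\log(24/\zeta)+2$. In randomized time $\exp(\poly(N/\zeta))D^{O(\zeta^{-4})}$ one can list convex sets $\mathcal K_a$ of atoms, given by linear matrix inequalities, together with atoms $o_a$ and scores $f_a>0$, such that:
\begin{enumerate}
\item[(a)] $\dist(c,o_a)\le R_0$ for all $c\in\mathcal K_a$;
\item[(b)] every frame with $c_a\in\mathcal K_a$ satisfies $\sum x_af_a\le\sum x_a\ip\A{c_a}^2+\zeta$;
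\item[(c)] with probability at least $0.9$, some family of at most $r$ completely orthogonal unit atoms lies in distinct members of the list whose total score is at least $F-3\zeta$.
\end{enumerate}
(Proof in Appendix A.1)
\end{lemma}

Call $a\ne b$ \emph{exclusive} if $\dist(o_a,o_b)<\sqrt{2N}-2R_0$. Completely orthogonal unit atoms are at distance $\sqrt{2N}$, so they cannot lie in exclusive cells.

The relaxation is over the second moments of the constant $1$, real random variables $\xi_a$, and random vectors $U_a^k\in\R^{d_k}$. It maximizes $\sum x_af_a$ subject to the following constraints for all $k$:
\begin{align}
&\E\xi_a=\E\xi_a^2=\E|U_a^k|^2=x_a, && \textstyle\sum_ax_a\le r,\label{eq:s1}\\
&\E U_a^k=\E\xi_aU_a^k=x_ac_a^k && \text{for some } c_a\in\mathcal K_a,\label{eq:s2}\\
&\E\ip{U_a^k}{U_b^k}=0 && \text{for } a\ne b,\label{eq:s3}\\
&\E\xi_a\xi_b=0,\quad \E\xi_aU_b^k=0 && \text{for exclusive } a,b.\label{eq:s4}
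\end{align}
Empty cells are omitted. In the variables $x_a$ and $x_ac_a^k$, membership in a cell is a system of linear matrix inequalities. Every positive semidefinite moment matrix is realized by Gaussian variables, so this is a bounded semidefinite program.

The family in Lemma~\ref{lem:cells}(c) gives a deterministic solution: $\xi_a$ indicates that cell $a$ is used, and $U_a^k$ is the $k$th factor of its atom, or zero. Take an optimal solution and delete the indices with $x_a=0$. By \eqref{eq:s1} and \eqref{eq:s3}, the random vectors $U_a^k/\sqrt{x_a}$ are orthonormal for each $k$. Hence every random vector $Y$ satisfies
\begin{equation}\label{eq:bessel}
\sum_a\frac{(\E\ip{U_a^k}Y)^2}{x_a}\le\E|Y|^2 .
\end{equation}
Taking $Y$ constant shows that $(x_a,c_a)$ is a frame. Define
\[
\sigma_a=\ip\A{c_a},\qquad \nu_a=x_a\sigma_a^2,\qquad \nu=\sum_a\nu_a,\qquad \T=\sum_ax_a\sigma_ac_a .
\]
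On the event in Lemma~\ref{lem:cells}(c), Lemmas~\ref{lem:cells}(b) and~\ref{lem:frame}(a) give
\begin{equation}\label{eq:nu}
F-\eta/2\le\nu\le1,\qquad \|\T\|_F^2\le\nu .
\end{equation}
From now on we use only the radius bound on the cells. We may therefore change the signs of $c_a^1$ and $U_a^1$ so that every $\sigma_a\ge0$.

\subsection{Rounding at Small Order}

Greedy rounding loses a factor proportional to $N$.

\begin{lemma}\label{lem:greedy}
From the frame one can compute a tensor SVD of rank at most $r$ that captures at least $\nu^2/(8N)$.
\end{lemma}

\begin{proof}
Assume $\nu>0$. Maintain orthogonal projections $P^k$, initially the identity. Put $P=\bigotimes_kP^k$, $\alpha_a=\ip{P\A}{c_a}$ and
\[
\Psi=\sum_ax_a\alpha_a^2-\tfrac\nu2\|P\A\|_F^2 .
\]
Initially $\Psi=\nu/2$. While $\Psi\ge\nu/4$ and fewer than $r$ atoms have been chosen, take $a$ with the largest $|\alpha_a|=\alpha$. Choose the unit atom with factors $u^k=P^kc_a^k/|P^kc_a^k|$, and subtract $u^k(u^k)^\top$ from each $P^k$. The chosen atoms are completely orthogonal, and this step captures at least $\alpha^2$.

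Let $Q$ be the projection removed from $P$, and let $\T'=\sum_bx_b\alpha_bc_b$. By Lemma~\ref{lem:frame}(a), each single-mode flattening of $\T'$ has norm at most $\alpha$. Since $Q$ is dominated by the sum of the $N$ projections $u^k(u^k)^\top$, each acting on its own mode, $\|Q\T'\|_F^2\le N\alpha^2$. So $\Psi$ decreases by at most
\[
2\ip{Q\A}{\T'}-\tfrac\nu2\|Q\A\|_F^2\le\tfrac2\nu\|Q\T'\|_F^2\le2N\alpha^2/\nu .
\]
If $\Psi$ falls below $\nu/4$, we have captured at least $\nu^2/(8N)$. Otherwise there are $r$ steps, each with $r\alpha^2\ge\Psi\ge\nu/4$, and we have captured at least $\nu/4$.
\end{proof}

\subsection{Rounding at Large Order}\label{sec:large}

Put $R=\sqrt N/10$ and $\gamma=e^{-R^2/2}$. In this subsection we assume $F\ge1/2+\eta$, \eqref{eq:nu}, and $N\ge C_0\log(1/\eta)$. The absolute constant $C_0$ is chosen so that
\begin{equation}\label{eq:large}
1\le R_0\le R,\qquad \gamma^{1/6}\le10^{-12}\eta .
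\end{equation}
Let $B_j(a)=\{b:\dist(c_a,c_b)\le jR\}$. Two distinct members of $B_3(a)$ have centers at distance at most $8R<\sqrt{2N}-2R_0$, so they are exclusive. For $C\subseteq B_3(a)$, the variable $X=\sum_{b\in C}\xi_b$ therefore has $\E X=\E X^2=x(C)$. In particular,
\begin{equation}\label{eq:clique}
x(B_3(a))\le1 .
\end{equation}

The threshold enters through the \emph{surplus} $s=4\|\T\|_F^2-2\nu$. Since $\ip\A\T=\nu$, we have $\|\A-2\T\|_F^2=s-(2\nu-1)$. By \eqref{eq:nu}, $2\nu-1\ge\eta$. Thus
\begin{equation}\label{eq:surplus}
\eta\le s\le2,\qquad \|\A-2\T\|_F^2\le s .
\end{equation}

We next locate atoms that account for this surplus. Let $\ell_{ab}=-\log|\ip{c_a}{c_b}|$ and $\mathcal N(a)=\{b:|\ip{c_a}{c_b}|>\gamma\}$. By \eqref{eq:decay}, $\mathcal N(a)\subseteq B_1(a)$. For $L>0$ define
\[
C(a)=\{b\in\mathcal N(a):\ell_{ab}<L\},\qquad p_a=x(C(a))-\tfrac12,\qquad \Lambda_a=\sum_{b\in C(a)}x_b\ell_{ab}.
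\]
So $p_a$ is the margin by which a neighborhood of $a$ holds a majority, and $\Lambda_a$ measures its spread. Call $a$ \emph{dominant} if $\sum_{b\in B_2(a)}\nu_b\le258\sigma_a^2$. Set
\[
J=\{a\text{ dominant}:\Lambda_a<Lp_a\},\qquad y_a=x_ap_a,\qquad W=W(L)=\sum_{a\in J}y_a\sigma_a^2 .
\]
For $a\in J$ we have $0<p_a\le1/2$.

\begin{lemma}\label{lem:select}
There is an integer $1\le L\le8/\eta$ with $W(L)\ge Ls/15$. (Proof in Appendix A.2)
\end{lemma}

Fix such an $L$, and define the cost of selecting both $a$ and $b$ as
\[
I_{ab}=\frac1r+\begin{cases}1,& b\in B_2(a),\\ \sum_k\ip{c_a^k}{c_b^k}^2,&\text{otherwise.}\end{cases}
\]
The frame inequality alone would bound the average cost by a multiple of $N$. The next lemma, which is the central step, removes this factor.

\begin{lemma}\label{lem:overlap}
$\displaystyle\sum_{a,b\in J}y_ay_b\min\{\sigma_a^2,\sigma_b^2\}\,I_{ab}\le9LW$.
\end{lemma}

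\begin{proof}
For $a\in J$ put
\[
X_a=\sum_{e\in C(a)}\xi_e,\qquad V_a^k=\sum_{e\in C(a)}\operatorname{sign}\ip{c_a^k}{c_e^k}\,U_e^k,\qquad Y_a^k=V_a^k-X_ac_a^k .
\]
Expanding with \eqref{eq:s1}--\eqref{eq:s4} and using $1-z\le-\log z$ gives
\begin{equation}\label{eq:dev}
\sum_k\E|Y_a^k|^2\le2\sum_{e\in C(a)}x_e\sum_k\bigl(1-|\ip{c_a^k}{c_e^k}|\bigr)\le2\Lambda_a\le2Lp_a .
\end{equation}
Both the mean and the second moment of $X_a$ equal $1/2+p_a$, so its variance is at most $1/4$. Consequently two majorities intersect:
\[
\E X_aX_b\ge(\tfrac12+p_a)(\tfrac12+p_b)-\tfrac14\ge\sqrt{p_ap_b}.
\]
If $b\notin B_2(a)$, then $C(a)$ and $C(b)$ are disjoint, and \eqref{eq:s3} gives
\[
0=\E\ip{V_a^k}{V_b^k}=\E\ip{V_a^k}{Y_b^k}+\E X_b\ip{Y_a^k}{c_b^k}+\ip{c_a^k}{c_b^k}\,\E X_aX_b .
\]
It follows that
\begin{equation}\label{eq:pair}
p_ap_b\ip{c_a^k}{c_b^k}^2\le2\bigl(\E X_b\ip{Y_a^k}{c_b^k}\bigr)^2+2\bigl(\E\ip{V_a^k}{Y_b^k}\bigr)^2 .
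\end{equation}

Let $Y$ be any random vector. Since $\E X_b^2\le1$, Cauchy--Schwarz and the frame inequality give
\[
\sum_{b\in J}x_b(\E X_b\ip Y{c_b^k})^2\le\E|Y|^2 .
\]
The relation $e\in C(a)$ is symmetric, and $x(C(e))\le1$ for every $e$. So Cauchy--Schwarz and \eqref{eq:bessel} give
\[
\sum_{a\in J}x_a(\E\ip{V_a^k}Y)^2\le\sum_{a\in J}x_a\sum_{e\in C(a)}\frac{(\E\ip{U_e^k}Y)^2}{x_e}\le\E|Y|^2 .
\]
Multiply \eqref{eq:pair} by $x_ax_b\min\{\sigma_a^2,\sigma_b^2\}$. Bound the minimum by $\sigma_a^2$ in the first term on the right and by $\sigma_b^2$ in the second. Sum over $k$ and over the pairs with $b\notin B_2(a)$. By the last two displays and \eqref{eq:dev}, the result is at most $8LW$.

The remaining parts of $I_{ab}$ contribute at most $W$, because $y_b\le x_b/2$, $x(B_2(a))\le1$ and $\sum_bx_b\le r$.
\end{proof}

Algorithm~\ref{alg:main} samples from $J$, discards atoms with a large cost, and orthogonalizes the rest.

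\begin{algorithm}[ht]
\caption{Tensor SVD of a noisy tensor}\label{alg:main}
\textbf{Input}: $\A$ with $\|\A\|_F=1$, rank $r$, margin $\eta$\\
\textbf{Output}: a tensor SVD of rank at most $r$
\begin{algorithmic}[1]
\State List the cells of Lemma~\ref{lem:cells} and solve the program \eqref{eq:s1}--\eqref{eq:s4}.
\State Compute a candidate by Lemma~\ref{lem:greedy}. Return it if $N<C_0\log(1/\eta)$ or if there is no $L$ as in Lemma~\ref{lem:select}.
\State Choose such an $L$. Put $\lambda=10^{-3}$ and $\beta=\lambda^2/(18L)$. Order $J$ by nonincreasing $\sigma_a$.
\State Sample each $a\in J$ independently with probability $\beta y_a$.
\State Keep a sampled $a$ if the sum of $I_{ab}$ over all earlier sampled $b$ is at most $\lambda^2$.
\State Number the kept indices $1,\dots,m$ in order. With $Q_i^k=I-c_i^k(c_i^k)^\top$, set $t_j^k=Q_1^k\cdots Q_{j-1}^kc_j^k$.
\State Apply Lemma~\ref{lem:frame}(c) to $t_1,\dots,t_m$ to obtain a candidate.
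\State Repeat steps 4--7 a total of $O(1/\eta)$ times and return the best of all candidates.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Step 6 produces a frame with unit weights and at most $r$ atoms. Moreover, $\E\sum_j\ip\A{t_j}^2\ge\lambda^2s/1080$.
\end{lemma}

\begin{proof}
We give an outline here and the full proof in Appendix A.3. Lemma~\ref{lem:overlap} shows that step 5 retains at least half of the sampled energy in expectation. Step 6 moves each kept atom by at most $2\lambda$. To control the effect of this movement, write $\A=(\A-2\T)+2\T$. The first part has squared norm at most $s$, and dominance bounds the second part near each kept atom.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Condition on the event in Lemma~\ref{lem:cells}(c). If $F\ge\eta$, then $\nu\ge F/2$, and Lemma~\ref{lem:greedy} proves (ii).

Now let $F\ge1/2+\eta$. If $N<C_0\log(1/\eta)$, then (ii) gives a fraction at least $1/(128N)\ge\eta/(128C_0)$. Otherwise, by Lemma~\ref{lem:round} and \eqref{eq:surplus}, each repetition captures in expectation at least $c_1\eta$, where $c_1=\lambda^2/1080$. The captured fraction is at most $1$, so it is at least $c_1\eta/2$ with probability at least $c_1\eta/2$. Hence $O(1/\eta)$ repetitions succeed with probability at least $0.9$. All steps take time polynomial in $D$, $N/\eta$ and the number of cells.
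\end{proof}

\section{Hardness for Classical and Quantum Tensor SVD}\label{sec:hard}

We use two published facts about vertex cover.

First, assume the Unique Games Conjecture. For every $\delta>0$ and all sufficiently large $\Delta$, approximating vertex cover within a factor $2-\delta$ on graphs of maximum degree $\Delta$ is NP-hard under randomized reductions \cite{AKS}.

Second, in any graph one can find in polynomial time an induced subgraph $G$ in which every vertex cover contains at least half of the vertices, and such that any $\rho$-approximate cover of $G$ extends efficiently to a $\rho$-approximate cover of the whole graph \cite{NT}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\phi=\max\{0,2F-1\}$. We may assume $\phi+\eta\le1$. Let $\gamma=(\eta/32)^3$, and take $N$ so large that $2^{1-N}<\gamma^2$. We use the assumed algorithm to approximate vertex cover on graphs of maximum degree $\lfloor N/2\rfloor$ within $2-\delta$, where $\delta>0$ depends only on $\eta$.

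\emph{Construction.} Let $G$ be the subgraph given by the second fact, with $n_0$ vertices. If $n_0<4/\eta$, solve the problem by enumeration. Otherwise add isolated vertices until they form a fraction $p\in[\phi+\eta/4,\phi+\eta/2]$ of all $n$ vertices. Then $n\le2n_0/\eta$.

Color the edges properly with at most $N$ colors, which the greedy method can do. If the vertex $v\in[n]$ lies on an edge of color $k$, let $z_k(v)$ be the smaller endpoint of that edge. Otherwise let $z_k(v)=v$. Define
\[
g_v=e_{z_1(v)}\otimes\cdots\otimes e_{z_N(v)},\qquad \chi=\sum_vg_v,\qquad r=n .
\]
Adjacent vertices agree in exactly one mode, and other pairs of distinct vertices agree in none. So $\chi$ is binary, $\|\chi\|_F^2=n$, and the atoms $g_v$ form a frame with weights $1/2$.

\emph{From independent sets to decompositions.} Suppose that $G$ has an independent set of size at least $(1/2-\eta/8)n_0$. Together with the added vertices it gives completely orthogonal atoms, and so
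\[
F_r(\chi)\ge p+(1-p)(\tfrac12-\tfrac\eta8)\ge\tfrac{1+\phi}2\ge F .
\]
The algorithm then returns completely orthogonal unit atoms $t_i$, at most $n$ in number, with $\sum_i\ip\chi{t_i}^2\ge(p+\eta/2)n$.

\emph{From decompositions to independent sets.} Pair $i$ with $v$ if $|\ip{t_i}{g_v}|>\gamma$. If two unit atoms are orthogonal in $N-1$ modes, the product of their inner products with any third atom has absolute value at most $2^{1-N}$. The pairing is therefore a partial matching. Let $S$ be the set of paired vertices.

By Lemma~\ref{lem:frame}(b), $|\ip\chi{t_i}|\le1+2\gamma^{1/3}$ if $i$ is paired, and $|\ip\chi{t_i}|\le2\gamma^{1/3}$ otherwise. Hence
\[
\sum_i\ip\chi{t_i}^2\le|S|+8\gamma^{1/3}n=|S|+\eta n/4 .
\]
It follows that $S$ contains at least $\eta n/4$ vertices of $G$.

Consider an edge $vw$ of color $k$ inside $S$, with $v$ and $w$ paired to $i$ and $j$. Since $t_i^k\perp t_j^k$, one of these two vectors has squared entry at most $1/2$ in the coordinate $z_k(v)=z_k(w)$. Charge the edge to the corresponding endpoint. Edges charged to $v$ have distinct colors, and each contributes a factor at most $2^{-1/2}$ to $|\ip{t_i}{g_v}|$. So at most $h=2\log_2(1/\gamma)$ edges are charged to any vertex.

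Every subgraph induced within $S$ thus has average degree at most $2h$. Repeatedly choosing a vertex of minimum degree finds an independent set of $G$ of size at least $\eta'n_0$, where $\eta'=\eta/(8h+4)$.

\emph{The approximation ratio.} Output the complement of this independent set, or all vertices if the procedure fails. If $G$ has an independent set of size at least $(1/2-\eta/8)n_0$, the ratio is at most $2(1-\eta')$ with probability at least $2/3$. If it has none, every cover has ratio at most $1/(1/2+\eta/8)$. Both bounds are below $2$ and independent of $N$. For large $N$, the first fact gives the theorem. The reduction is classical, so it applies equally to quantum algorithms.
\end{proof}

\section{Conclusion}

We showed that when the best tensor SVD of an explicitly given tensor of fixed order captures a fixed fraction $F>1/2$, a classical polynomial-time algorithm captures $\Omega(2F-1)$, with an absolute constant. Under the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BQP}$, no classical or quantum polynomial-time guarantee valid at all orders can exceed $\max\{0,2F-1\}$.

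Our constant is very small and the polynomial has a large degree, so the algorithm is not practical. We have not proved that the value $2F-1$ itself can be approached, and we leave this open. The best possible guarantee at order three is also open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cells}}

Group the modes as $\{1\}$, $\{2\}$ and $\{3,\dots,N\}$, and regard tensors as trilinear forms. The \emph{three flattenings} have rows indexed by these groups. Fix $K>0$. For $\tau>0$, let $P_j^\perp$ project onto the left singular vectors of the $j$th flattening of $\A$ with singular value greater than $K\tau$, and let $P_j=I-P_j^\perp$. The three flattenings of
\[
\A^\tau=(P_1\otimes P_2\otimes P_3)\A
\]
have norm at most $K\tau$. We first show that this truncation is harmless for every frame, even when each atom uses its own scale.

\begin{alemma}\label{lem:trunc}
If $\|\A\|_F=1$, then every frame and all $\tau_a>0$ satisfy
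\[
\sum_ax_a\tau_a|\ip{\A-\A^{\tau_a}}{c_a}|\le3/K .
\]
\end{alemma}

\begin{proof}
Write $c_a=u\otimes v\otimes w$. Let $m_1,m_2,m_3$ be the Frobenius norms of $\A(u,\cdot,\cdot)$, $\A(\cdot,v,\cdot)$ and $\A(\cdot,\cdot,w)$. Then $|P_1^\perp u|\le m_1/(K\tau_a)$, and likewise for $v$ and $w$. Also $\|\A(P_1u,\cdot,\cdot)\|_F\le m_1$. Hence
\[
\ip{\A-\A^{\tau_a}}{c_a}=\A(P_1^\perp u,v,w)+\A(P_1u,P_2^\perp v,w)+\A(P_1u,P_2v,P_3^\perp w)
\]
has absolute value at most
\[
\frac{m_1m_2+m_2m_3+m_1m_3}{K\tau_a}\le\frac{m_1^2+m_2^2+m_3^2}{K\tau_a}.
\]
By Lemma~\ref{lem:frame}(a), $\sum_ax_am_j^2\le1$ for each $j$.
\end{proof}

\begin{alemma}\label{lem:cover}
Let the three flattenings of $\mathcal S$ have norm at most $1$, and let $0<\delta<1/2$. In randomized time $\exp(\poly(N/\delta))\poly(D)$ one can list convex sets of atoms, given by linear matrix inequalities, each with a number $v$ and an atom $o$. Every member $c$ of such a set satisfies
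\[
|\ip{\mathcal S}c-v|\le6\delta\qquad\text{and, if }v>0,\qquad \dist(c,o)^2\le2\log(2/v)+2 .
\]
Each fixed unit atom lies in one of the sets with probability at least $(2D)^{-O(\delta^{-2})}$.
\end{alemma}

\begin{proof}
Write $\mathcal S(u)$ for the matrix $\mathcal S(u,\cdot,\cdot)$, so that $\|\mathcal S(u)\|_F\le|u|$. Draw a standard Gaussian vector $g\in\R^{d_1}$, and put
\[
b=\bigl(1+2\sqrt{2\log(2D)}\bigr)/\delta,\qquad M=\mathcal S(g)/b .
\]
Let $M'$ be the part of $M$ with singular values greater than $2\delta$. If $\|M'\|_F>2$, return the empty list.

Otherwise regard $M'$ as a tensor on modes $2,\dots,N$. For $k\ge2$, let $\Pi^k$ project onto the left singular vectors of its mode-$k$ flattening with singular value greater than $\delta/N$. This projection has rank at most $4N^2/\delta^2$. Let $o^k$ range over a $(\delta/N)$-net of the unit ball in its image, and let $o^1=0$. For each choice, list the set of atoms $c$ with
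\[
\|\mathcal S(c^1)-M\|\le\delta,\qquad |\Pi^kc^k-o^k|\le\delta/N\quad(k\ge2),
\]
and put $v=\ip{M'}{o^2\otimes\cdots\otimes o^N}$.

To pass from $\ip{\mathcal S}c$ to $v$, replace $\mathcal S(c^1)$ by $M$, then $M$ by $M'$, then all $c^k$ by $\Pi^kc^k$, and finally these by $o^k$. The four errors are at most $\delta$, $2\delta$, $\delta$ and $2\delta$. If $v>0$, then $\prod_{k\ge2}|o^k|\ge v/2$. Since $\ip{c^k}{o^k}\ge|o^k|^2-\delta/N$,
\[
|c^k-o^k|^2\le1-|o^k|^2+2\delta/N\le2\log(1/|o^k|)+2\delta/N .
\]
Summing over $k\ge2$ and adding $|c^1|^2\le1$ gives the distance bound.

Now fix a unit atom $t$, put $u=t^1$, and write $g=\ip gu\,u+g'$. For fixed $m\times n$ matrices $S_i$ and independent standard Gaussians $g_i$, \cite[Theorem 4.1.1]{Tr} gives
\[
\E\Bigl\|\sum_ig_iS_i\Bigr\|\le\sqrt{2\log(m+n)}\,\max\Bigl\{\Bigl\|\sum_iS_iS_i^\top\Bigr\|,\Bigl\|\sum_iS_i^\top S_i\Bigr\|\Bigr\}^{1/2}.
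\]
For $S_i=\mathcal S(e_i)$, the two sums are the Gram matrices of the second and third flattenings. With Jensen's inequality we get $\E\|\mathcal S(g')\|\le\E\|\mathcal S(g)\|\le\sqrt{2\log(2D)}$.

So $\|\mathcal S(g')\|\le2\sqrt{2\log(2D)}$ with probability at least $1/2$. Independently, $\ip gu\in[b,b+1]$ with probability $(2D)^{-O(\delta^{-2})}$. When both events occur, $\|M-\mathcal S(u)\|\le\delta$. By Weyl's inequality, each singular value of $M$ above $2\delta$ is then at most twice the corresponding singular value of $\mathcal S(u)$. Thus $\|M'\|_F\le2$, and $t$ lies in a listed set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Take $K=6/\zeta$, $\delta=\zeta/(96K)$ and $h=\sqrt{\zeta/r}$. For each $\tau\in\{h,2h,\dots,\lceil1/h\rceil h\}$, apply Lemma A~\ref{lem:cover} to $\A^\tau/(K\tau)$ independently $(2D)^{O(\delta^{-2})}$ times. Give each set the score $f=2K\tau^2(v-6\delta)-\tau^2$. Its members satisfy
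\begin{equation}\label{eq:score}
f\le2\tau\ip{\A^\tau}c-\tau^2\le f+24K\delta\tau^2 .
\end{equation}
Keep the sets with $f>0$, and list each of them $r$ times. They have $v>1/(2K)$, which proves (a).

For (b), Lemma A~\ref{lem:trunc} and \eqref{eq:score} give
\[
\sum_ax_af_a\le\sum_ax_a\bigl(2\tau_a\ip\A{c_a}-\tau_a^2\bigr)+6/K\le\sum_ax_a\ip\A{c_a}^2+\zeta .
\]

For (c), fix an optimal tensor SVD $\sum\alpha_it_i$ with $\alpha_i=\ip\A{t_i}>0$, and let $\tau_i=h\lceil\alpha_i/h\rceil$. Then $\sum(\tau_i-\alpha_i)^2\le\zeta$ and $\sum\tau_i^2\le4$. Since $r\le D$, with probability at least $0.9$ every $t_i$ lies in a set generated at scale $\tau_i$. By \eqref{eq:score} and Lemma A~\ref{lem:trunc}, the scores of these sets sum to at least
\[
\sum_i(2\tau_i\alpha_i-\tau_i^2)-6/K-96K\delta\ge F-3\zeta .
\]
Omitting the atoms with nonpositive score does not decrease this sum. The $r$ copies allow the remaining atoms to be assigned to distinct members of the list.
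\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}

We keep the assumptions of Section~\ref{sec:large}. Put $\kappa_a=\sum_{b\in\mathcal N(a)}x_be^{-\ell_{ab}}$ and $z_+=\max\{z,0\}$. We first show that dominant atoms account for the surplus.

\begin{alemma}\label{lem:dom}
$\displaystyle\sum_{a\ \mathrm{dominant}}\nu_a(\kappa_a-\tfrac12)_+\ge s/5$.
\end{alemma}

\begin{proof}
Let $\varphi_{ab}$ equal $1/2$ if $\sigma_b<\sigma_a/4$, equal $0$ if $\sigma_b>4\sigma_a$, and equal $1$ otherwise. In each case $2\sigma_a\sigma_b\le\varphi_{ab}\sigma_a^2+\varphi_{ba}\sigma_b^2$. Put
\[
\tilde\kappa_a=\sum_{b\in\mathcal N(a)}x_be^{-\ell_{ab}}\varphi_{ab}.
\]
Expand $\|\T\|_F^2$, and bound the pairs with $b\notin\mathcal N(a)$ by Lemma~\ref{lem:frame}(b). This gives
\begin{equation}\label{eq:kt}
s/4=\|\T\|_F^2-\nu/2\le\gamma^{1/3}+\sum_a\nu_a(\tilde\kappa_a-\tfrac12).
\end{equation}
Define
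\[
q_a=\sum_{b\in\mathcal N(a):\ \sigma_b\le4\sigma_a}x_be^{-\ell_{ab}},\qquad
\theta_a=\bigl(x(\{b\in B_3(a):\sigma_b<\sigma_a/4\})-\tfrac12\bigr)_+ .
\]
Then $\tilde\kappa_a\le q_a\le\kappa_a$. Also $2\tilde\kappa_a\le q_a+x(\{b\in\mathcal N(a):\sigma_b\ge\sigma_a/4\})$. If $\theta_a>0$, the last mass is at most $1/2-\theta_a$ by \eqref{eq:clique}. So for every $a$,
\begin{equation}\label{eq:charge}
\tilde\kappa_a-\tfrac12\le(q_a-\tfrac12)_+-\theta_a/2 .
\end{equation}

Suppose that $a$ is not dominant, and let $H(a)=\{b\in B_2(a):\sigma_b>16\sigma_a\}$. The other members of $B_2(a)$ contribute at most $256\sigma_a^2$ to $\sum_{b\in B_2(a)}\nu_b$. Hence $\sum_{b\in H(a)}\nu_b\ge2\sigma_a^2$.

For $b\in H(a)$, every index $e$ counted in $q_a$ lies in $B_3(b)$ and has $\sigma_e<\sigma_b/4$. Thus $\theta_b\ge(q_a-1/2)_+$. It follows that
\[
\sum_{a\ \mathrm{not\ dominant}}\nu_a(q_a-\tfrac12)_+\le\frac12\sum_ax_a\sum_{b\in B_2(a)}\nu_b\theta_b\le\frac12\sum_b\nu_b\theta_b .
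\]
When \eqref{eq:charge} is inserted in \eqref{eq:kt}, the negative terms therefore cancel the contribution of all atoms that are not dominant. The sum in the statement is at least $s/4-\gamma^{1/3}$, which is at least $s/5$ by \eqref{eq:large} and \eqref{eq:surplus}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Put
\[
h_a(L)=Lp_a-\Lambda_a=\sum_{b\in\mathcal N(a)}x_b(L-\ell_{ab})_+-L/2 .
\]
For $\ell\ge0$ we have $\int_0^\infty(L-\ell)_+e^{-L}\,dL=e^{-\ell}$. Hence $\int_0^\infty h_a(L)e^{-L}\,dL=\kappa_a-1/2$. Also $LW(L)\ge\sum_{a\ \mathrm{dominant}}\nu_ah_a(L)_+$. Lemma A~\ref{lem:dom} now gives
\[
\int_0^\infty W(L)Le^{-L}\,dL\ge s/5 .
\]
Since $\int_0^\infty(1+L)Le^{-L}\,dL=3$, some $L>0$ has $W(L)\ge(1+L)s/15$.

Both $p_a$ and $h_a(L)/L$ are nondecreasing in $L$, so $W$ is nondecreasing. Thus $W(\lceil L\rceil)\ge\lceil L\rceil s/15$. Finally, $W\le1/2$ and $s\ge\eta$ imply $\lceil L\rceil\le8/\eta$.
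\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

The following is a version of the union bounds of \cite{Se,Ga} for vectors of length at most one.

\begin{alemma}\label{lem:seq}
Let $|u_i|\le1$, $Q_i=I-u_iu_i^\top$ and $v_j=Q_1\cdots Q_{j-1}u_j$. Then $\sum_jv_jv_j^\top\preceq I$, $|v_j|\le|u_j|$, and
\[
\tfrac12|u_j-v_j|^2\le\ip{u_j}{u_j-v_j}\le2\sum_{i<j}\ip{u_i}{u_j}^2 .
\]
\end{alemma}

\begin{proof}
For every $w$ we have $\ip{u_i}w^2\le|w|^2-|Q_iw|^2$. In particular $|v_j|\le|u_j|$. Applying this inequality to $w,Q_1w,Q_2Q_1w,\dots$ and summing gives $\sum_j\ip{v_j}w^2\le|w|^2$.

Let $z=\ip{u_j}{u_j-v_j}$. Then $2z=|u_j-v_j|^2+|u_j|^2-|v_j|^2$, which proves the lower bound. Put $w_i=Q_{i+1}\cdots Q_{j-1}u_j$. Telescoping gives
\[
u_j-v_j=\sum_{i<j}\ip{u_i}{w_i}u_i,\qquad \sum_{i<j}\ip{u_i}{w_i}^2\le|u_j|^2-|v_j|^2\le2z .
\]
By Cauchy--Schwarz, $z^2\le2z\sum_{i<j}\ip{u_i}{u_j}^2$.
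\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Expectations now refer to the sampling in step 4. We write $t_a$ for the atom produced from a kept index $a$.

\emph{Feasibility and displacement.} Since $I_{ab}\ge1/r$ and $\lambda<1$, fewer than $r$ sampled indices precede a kept index. So at most $r$ are kept. By Lemma A~\ref{lem:seq}, the atoms $t_a$ form a frame with unit weights.

If $a$ is kept, then no earlier sampled $b$ lies in $B_2(a)$, and the sum of $\ip{c_a^k}{c_b^k}^2$ over $k$ and earlier kept $b$ is at most $\lambda^2$. Hence $\sum_k\ip{c_a^k}{c_a^k-t_a^k}\le2\lambda^2$. As $|t_a^k|\le|c_a^k|\le1$,
\[
\|t_a-c_a\|_F^2\le2\Bigl(\prod_k|c_a^k|^2-\prod_k\ip{c_a^k}{t_a^k}\Bigr)\le2\sum_k\ip{c_a^k}{c_a^k-t_a^k}.
\]
Together with Lemma A~\ref{lem:seq}, this gives
\begin{equation}\label{eq:move}
\|t_a-c_a\|_F\le2\lambda,\qquad \dist(t_a,c_a)\le2\lambda .
\end{equation}

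\emph{Retained energy.} The expected sum of $\sigma_a^2$ over the sampled indices is $\beta W$. If $b$ precedes $a$, then $\sigma_a^2=\min\{\sigma_a^2,\sigma_b^2\}$. By Markov's inequality and Lemma~\ref{lem:overlap}, the expected sum over the discarded indices is at most $9L\beta^2W/\lambda^2=\beta W/2$. With Lemma~\ref{lem:select}, we obtain
\begin{equation}\label{eq:kept}
\E\sum_{a\ \mathrm{kept}}\sigma_a^2\ge\beta W/2,\qquad \beta W\ge\lambda^2s/270,\qquad s\le15W .
\end{equation}

\emph{Effect of the displacement.} Define the tensor
\[
\mathcal E=\E\sum_{a\ \mathrm{kept}}\sigma_a(t_a-c_a).
\]
Take the kept atoms $t_a$ from all outcomes, each weighted by the probability of its outcome. They form a frame, and so do the corresponding atoms $c_a$. In both frames the weighted sum of $\sigma_a^2$ is at most $\beta W\le1$.

If $b\notin B_2(a)$, then by \eqref{eq:move} each of $c_a,t_a$ is at distance greater than $2R-4\lambda\ge R$ from each of $c_b,t_b$. This holds even when they come from different outcomes. By \eqref{eq:decay}, their inner products are at most $\gamma$ in absolute value, so Lemma~\ref{lem:frame}(b) applies to all such pairs.

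Expand $\|\mathcal E\|_F^2$ using two independent outcomes. By \eqref{eq:move} and \eqref{eq:clique},
\[
\|\mathcal E\|_F^2\le4\lambda^2\beta^2\sum_{a\in J}\ \sum_{b\in J\cap B_2(a)}y_ay_b\sigma_a\sigma_b+4\gamma^{1/3}\le2\lambda^2\beta^2W+4\gamma^{1/3}.
\]
Using \eqref{eq:surplus} and $s\le15W$, we get
\[
|\ip{\A-2\T}{\mathcal E}|\le\sqrt s\,\|\mathcal E\|_F\le6\lambda\beta W+3\gamma^{1/6}.
\]
For dominant $a$, Cauchy--Schwarz and \eqref{eq:clique} give $\sum_{b\in B_2(a)}x_b\sigma_b\le17\sigma_a$. Splitting the pairs in the same way,
\[
|\ip\T{\mathcal E}|\le2\lambda\beta\sum_{a\in J}y_a\sigma_a\sum_{b\in B_2(a)}x_b\sigma_b+2\gamma^{1/3}\le34\lambda\beta W+2\gamma^{1/3}.
\]
Therefore
\[
|\ip\A{\mathcal E}|\le74\lambda\beta W+7\gamma^{1/6}\le\beta W/8,
\]
where the last step uses $\lambda=10^{-3}$, \eqref{eq:large}, \eqref{eq:kept} and $s\ge\eta$.

Finally, $\ip\A{t_a}^2\ge2\sigma_a\ip\A{t_a}-\sigma_a^2$ and $\ip\A{c_a}=\sigma_a$. Hence
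\[
\E\sum_{a\ \mathrm{kept}}\ip\A{t_a}^2\ge\E\sum_{a\ \mathrm{kept}}\sigma_a^2+2\ip\A{\mathcal E}\ge\beta W/4\ge\lambda^2s/1080 .\qedhere
\]
\end{proof}

\end{document}
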